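# The Price of Local Smoothness: Sharp Constants for Generalization Bounds via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport-based generalization bounds improve with the smoothness $s$ of the learned function, but their leading constant has only been known to exist. We determine its order jointly in $s$ and the dimension $d$. For $2\le s<d/2$, it is $\Theta(1+\sqrt d/s)^{s/2}$ on the Euclidean unit ball and $\Theta(d/s)^{s/2}$ on the unit cube. For $s\ge d/2$, it is $e^{\sqrt d+O(\log d)}$ and $e^{\Theta(d)}$, respectively. If $s$ is even or $s\ge\log d$, the upper bound for the ball holds on every convex body inside it. For $s<d/2$, the growth with $d$ on the ball is the price of measuring smoothness locally: it disappears when derivatives are controlled on a ball four times larger. The sample size needed for fixed accuracy on the ball collapses at $s\asymp\sqrt d$, long before the rate changes at $s=d/2$.

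## 1 Introduction

A learned function should generalize well if it is regular near the data. Hou et al. (2023) quantify this by partitioning the domain and charging each cell according to the regularity of the loss on that cell alone. For Hölder regularity, their constants are explicit. For $s$ bounded derivatives, their Theorem 10 gives faster rates, which they interpret as removing the exponential dependence on dimension. However, their Table 2 says of the constant $C_{d,s}$ only that it exists.

In high dimension this leaves the bound undetermined, since for fixed $s$ the factor $N^{-s/d}$ stays near one until $N$ is exponential in $d$. Localization also raises a new difficulty. A Hölder function extends beyond a cell at no cost, while a smooth function need not. We therefore ask: *how large is $C_{d,s}$, and how much of it is caused by measuring smoothness only on the cell?*

We answer this for balls and cubes, and give an upper bound for arbitrary convex cells. The main upper bound recovers function values from averages by running a martingale inside the cell. The lower bound on the cube uses a multiscale bump function, and also gives the sharp dependence on $(d,s)$ in the Kolmogorov–Tikhomirov entropy estimate.

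**Outline.**

- Section 3 defines the constant and determines its order.
- Section 4 draws consequences for localization, sample size and quadrature.
- Section 5 states the underlying approximation theorem and outlines its proof.
- Appendices A and B contain the proofs.

## 2 Related Work

The smooth rates used by Hou et al. come from Kloeckner (2020). They also follow from the entropy estimate of Kolmogorov and Tikhomirov (1959) by chaining; see Schreuder (2020). These works do not determine the dependence of the constant on $d$ and $s$.

The closest results concern information-based complexity. For fixed even $s$, Krieg (2019) shows that uniform recovery on the cube takes between $(c_s\sqrt d\,\varepsilon^{-1/s})^d$ and $(C_s\sqrt d\,\varepsilon^{-1/s})^d$ function values. His bounds leave the dependence on $s$ open, and he notes that his upper bounds rely on the geometry of the cube. Our upper bound on the cube solves his recursion exactly and adds Landau's inequality. The matching lower bound for growing $s$ and the treatment of convex cells need different arguments.

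Hinrichs et al. (2017) study quadrature with chosen nodes at fixed $s$. For $s=\infty$ on the cube, exponential lower bounds are known for uniform approximation (Novak and Woźniakowski, 2009) and for positive quadrature in related spaces (Novak and Pillichshammer, 2024). Our exponential bound on the cube is thus expected. Vybíral (2014) obtains tractability for smaller classes by Taylor expansion.

We use the covering theorem of Arya et al. (2024) and the contraction theorem of Caffarelli (2000). We also borrow exponential tilts of convex bodies (Klartag, 2006), the martingale of Bass (1983), cap packings (Dudley, 1974), and random polynomials (Kahane, 1985).

## 3 Sharp Constants for the Localized Bound

Let $K\subset\mathbb R^d$ be a convex body. Let $\mu^N$ be the empirical measure of $N$ independent samples from a probability measure $\mu$ on $K$, and write $\mu g=\int g\,d\mu$. For integer $s\ge2$ or $s=\infty$, define, as in Hou et al.,

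$$\|g\|_{s:K}=\sup_{|\beta|\le s}\sup_K|\partial^\beta g|,\qquad \mathcal W_{s:K}(\mu,\mu^N)=\sup_{\|g\|_{s:K}\le1}(\mu g-\mu^Ng).$$

The second quantity is the largest generalization gap of a sample-dependent function of norm at most one. Let $\mathrm{rate}_{d,s}(N)$ equal $N^{-s/d}$ for $s<d/2$, $(1+\log N)N^{-1/2}$ for $s=d/2$, and $N^{-1/2}$ for $s>d/2$. The best constant for the cell $K$ is

$$C_{d,s}(K)=\sup_{\mu,N}\frac{\mathbb E\,\mathcal W_{s:K}(\mu,\mu^N)}{\mathrm{rate}_{d,s}(N)}.$$

It corresponds to the product $C_{d,s}\,\mathrm{diam}(K)$ in their bound.

Write $\mathbb B$ for the Euclidean unit ball and $\mathbb I=[-\frac12,\frac12]^d$. The letters $c,C$ denote positive universal constants, and $\Theta(x)$ is a quantity between $cx$ and $Cx$. Throughout, $d$ exceeds a universal constant.

**Theorem 1 (Order of the constant).** *Uniformly in $d$ and $s$, the constants are as follows.*

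| Smoothness | $C_{d,s}(\mathbb B)$ | $C_{d,s}(\mathbb I)$ |
|---|---|---|
| $2\le s<d/2$ | $\Theta(1+\sqrt d/s)^{s/2}$ | $\Theta(d/s)^{s/2}$ |
| $d/2\le s\le\infty$ | $e^{\sqrt d+O(\log d)}$ | $e^{\Theta(d)}$ |

Every cell of diameter at most one can be translated into $\mathbb B$. The constant need not be monotone under inclusion, because shrinking the cell admits more functions. Nevertheless, we have the following bound.

**Theorem 2 (Arbitrary convex cells).** *For every convex body $K\subset\mathbb B$,*

$$C_{d,s}(K)\le\begin{cases}C^s(1+\sqrt d/s)^{\lceil s/2\rceil},&2\le s<d/2,\\ e^{\sqrt d}+Cd,&s\ge d/2.\end{cases}$$

This matches the value for the ball when $s$ is even. It also does so when $s\ge\log d$, since the extra factor is then absorbed by $C^s$.

## 4 Key Properties of the Constants

### 4.1 Local vs. Global Smoothness

**Proposition 3.** *If $2\le s<d/2$ and $\mu$ is supported in $\mathbb B$, then $\mathbb E\,\mathcal W_{s:4\mathbb B}(\mu,\mu^N)\le C^sN^{-s/d}$.*

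For fixed $s$, this constant is independent of the dimension. By Theorem 1, measuring derivatives on $\mathbb B$ instead of $4\mathbb B$ raises it to order $d^{s/4}$. There is no such loss for Hölder functions.

### 4.2 Rate vs. Sample Size

Let $N_s(K)$ be the least $N$ for which $\sup_\mu\mathbb E\,\mathcal W_{s:K}(\mu,\mu^N)\le1/10$.

**Corollary 4.** *For a sufficiently small universal $c$,*

$$N_s(\mathbb B)=\begin{cases}\Theta(\sqrt d/s)^{d/2}\ge2^d,&2\le s\le c\sqrt d,\\ e^{\Theta(\sqrt d)},&s\ge3\sqrt d,\end{cases}\qquad N_s(\mathbb I)=\begin{cases}\Theta(d/s)^{d/2},&2\le s\le cd,\\ e^{\Theta(d)},&s\ge cd.\end{cases}$$

On the ball, multiplying $s$ by a constant thus reduces $\log N_s$ from order $d$ to order $\sqrt d$, and further smoothness does not change this order. On the cube, no amount of smoothness removes the exponential dependence. The lower bounds exhibit actual generalization gaps, so no choice of partition avoids them.

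### 4.3 Random vs. Chosen Points

**Proposition 5.** *If $\mu$ is uniform on $\mathbb I$ and $2\le s\le d$, then for every $N$,*

$$\mathbb E\,\mathcal W_{s:\mathbb I}(\mu,\mu^N)\ge\tfrac14\min\{1,(cd/s)^{s/2}N^{-s/d}\}.$$

Product quadrature rules achieve error $O_s(dN^{-s/d})$ (Hinrichs et al., 2017). For fixed $s\ge3$ and large $N$, the empirical measure is therefore worse by a factor of order $d^{s/2-1}$.

## 5 Main Result

Let $n_s(\varepsilon,K)$ be the least codimension of a subspace of $C^s(K)$ on which $\sup_K|g|\le\varepsilon\|g\|_{s:K}$. It counts the linear measurements needed to determine a smooth function to accuracy $\varepsilon$, and it is zero for $\varepsilon\ge1$.

**Theorem 6.** *Let $2\le s\le d$ and $\Psi=(1+\sqrt d/s)^{1/2}$. For all $\varepsilon>0$,*

$$n_s(\varepsilon,K)\le(CA)^d\varepsilon^{-d/s}$$

*in each of the following cases:*

1. *$K\subset\mathbb B$, $s$ is even, and $A=\Psi$.*
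2. *$K\subset\mathbb B$, $s$ is odd, and $A=\Psi^{1+1/s}$.*
3. *$K=\mathbb B$ and $A=\Psi$.*
4. *$K=\mathbb I$ and $A=\sqrt{d/s}$.*

**Corollary 7 (Metric entropy).** *For $2\le s\le d$ and $0<\varepsilon\le1/4$, the logarithm of the $\varepsilon$-covering number of $\{\|g\|_{s:\mathbb I}\le1\}$ in the uniform norm is $\Theta(d/s)^{d/2}\varepsilon^{-d/s}$.*

### 5.1 Proof outline for Theorem 6

Piecewise Taylor expansion gives $A=\Psi^2$ in case 1. Three steps reduce this to its square root.

**Step 1: Covering.** We cover all but a thin boundary layer of $K$ by small symmetric convex bodies whose doubles remain in $K$.

**Step 2: From averages to values.** On each body, $C^d$ measurements control the derivatives of $g$ on average under tilted Gaussian measures. A martingale joins each point to one of these measures. Its covariance is at most $\sigma^2I$, and so has Hilbert–Schmidt norm at most $\sigma^2\sqrt d$. Taylor expansion would instead pay the squared displacement $\sigma^2d$.

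**Step 3: Extrapolation.** Polynomial extrapolation along segments reaches the boundary layer.

## 6 Conclusion

Measuring smoothness locally has a price that grows with the dimension, and we have determined it for the ball. The usefulness of higher smoothness depends on the domain: the sample size saturates at $s\asymp\sqrt d$ on the ball and at $s\asymp d$ on the cube. For odd $s<\log d$, a factor of order $d^{1/4}$ remains between our bounds for the worst convex cell. We have not optimized the universal constants.

## Appendix A. Proofs

Let $D^jg$ be the tensor of all $d^j$ ordered partial derivatives, with Euclidean norm $|D^jg|$. Set

$$[g]_{s:K}=d^{-s/2}\sup_K|D^sg|\le\|g\|_{s:K}.$$

Directional derivatives satisfy $|\partial_v^sg|\le(\sqrt d\,|v|)^s[g]_{s:K}$. There are at most $4^d$ multi-indices of order at most $d$. A *condition* means the vanishing of one linear functional. We use Landau's inequality in the form

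$$|f'(0)|\le2\|f\|_\infty/\rho+\rho\|f''\|_\infty/2,\qquad f\in C^2[0,\rho].\tag{A.1}$$

### A.1 Proof of Theorem 6

Assume $\varepsilon<1$ and $\|g\|_{s:K}\le1$. A set $K\subset\mathbb B$ has a $\delta$-net of at most $(1+2/\delta)^d$ points. If all derivatives of order below $s$ vanish on it, then $|g|\le(\sqrt d\,\delta)^s/s!$. Hence

$$n_s(\varepsilon,K)\le\big(C+C\sqrt d\,\varepsilon^{-1/s}/s\big)^d.\tag{A.2}$$

This settles cases 1–3 for $s>\sqrt d$. In those cases we now assume $s\le\sqrt d$ and fix $0<\eta\le1/2$.

**Case 1.** We show that $(C\Psi/\eta)^d$ conditions imply

$$\sup_K|g|\le(C\eta)^s[g]_{s:K}.\tag{A.3}$$

Apply Lemma 8 with $t=\eta^2s/\sqrt d$. It gives at most $(C\Psi/\eta)^d$ sets $z+M/2$ covering $K_t$. For each, consider

$$u(y)=\eta^{-s}g(z+\eta y/\sqrt d),\qquad y\in(\sqrt d/\eta)M.$$

Then $|D^su|\le[g]_{s:K}$. With $\sigma^2=s/\sqrt d\le1$, the domain of $u$ lies in $4\sigma\sqrt d\,\mathbb B$. By Lemma 9, $C^d$ conditions per set give $|g|\le(s+1)e^{s/2}\eta^s[g]_{s:K}$ on $K_t$. Since $t\le\eta s/\sqrt d$, Lemma 10 yields (A.3). Take $\eta=c\varepsilon^{1/s}$.

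**Case 2.** Make the derivatives of order $s-1$ vanish on an $\eta/\Psi$-net. This takes $(C\Psi/\eta)^d$ conditions and gives $[g]_{s-1:K}\le\sqrt d\,\eta/\Psi\le s\Psi\eta$. Applying (A.3) at order $s-1$ gives $|g|\le\Psi(C\eta)^s$. Take $\eta=c(\varepsilon/\Psi)^{1/s}$.

**Case 3.** We may assume $s$ is odd. Apply case 1, with smoothness $2$ and accuracy $s\eta^2$, to every $\partial^\beta g$ with $|\beta|=s-2$. After $(C\Psi/\eta)^d$ conditions, these derivatives are bounded by $s\eta^2$.

Put $\rho=\eta/\sqrt d$. Inequality (A.1), applied in every unit direction, gives $|\nabla\partial^\beta g|\le3s\eta\sqrt d$ on $(1-\rho)\mathbb B$. Therefore

$$[g]_{s-1:(1-\rho)\mathbb B}\le3s\eta.$$

Apply (A.3) at order $s-1$ on this smaller ball, and then Lemma 10 on $\mathbb B$ with $o=0$. We obtain $|g|\le(C\eta)^s$ on $\mathbb B$. Take $\eta=c\varepsilon^{1/s}$.

**Case 4.** Apply Lemma 11 to the grid on $\mathbb I$ with $1/h=\lceil C\sqrt{d/s}\,\varepsilon^{-1/s}\rceil$. It uses at most $4^d(1+1/h)^d$ conditions. ∎

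### A.2 Upper Bounds in Theorems 1 and 2, and Proof of Proposition 3

Suppose $|g(x)|\le\varepsilon\|g\|_{s:K}$ whenever $\ell_1g=\dots=\ell_ng=0$. By Hahn–Banach, there are numbers $a_i(x)$ such that $|g(x)-\sum_ia_i(x)\ell_ig|\le\varepsilon\|g\|_{s:K}$ for all $g$. The unit ball therefore lies within uniform distance $\varepsilon$ of a space of dimension $n_s(\varepsilon,K)$.

Theorem 6 and Lemma 12 now give all upper bounds for $s<d/2$, and the bound on $\mathbb I$ for $d/2\le s\le d$. For $s>d$, use $C_{d,s}(K)\le C_{d,d}(K)$.

Next let $K\subset\mathbb B$, and let $x_0$ be its point nearest the origin. Then $y=x-x_0$ satisfies $|y|\le1$ on $K$. Let $\Pi g$ be the Taylor polynomial of degree $s-1$ at $x_0$. Cauchy–Schwarz gives

$$\mathbb E\sup_{\|g\|_{s:K}\le1}(\mu-\mu^N)\Pi g\le\frac1{\sqrt N}\sum_j\frac1{j!}\sum_{i_1,\dots,i_j}\big(\mu(y_{i_1}^2\cdots y_{i_j}^2)\big)^{1/2}\le\frac{e^{\sqrt d}}{\sqrt N}.\tag{A.4}$$

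The remainders $g-\Pi g$ are bounded by $\varepsilon_0=(e\sqrt d/s)^s$. Suppose $d/2\le s\le d$, so that $\varepsilon_0\le1$. For $\varepsilon\ge\varepsilon_0$, the zero space approximates the remainders. For $\varepsilon<\varepsilon_0$, (A.2) provides a space of dimension at most

$$n_s(\varepsilon,K)+4^d\le(C\sqrt d/s)^d\varepsilon^{-d/s}\le\varepsilon^{-d/s}.$$

Lemma 12 with $A=1$ bounds their contribution by $Cd\,\mathrm{rate}_{d,s}(N)$. This completes the upper bounds.

For Proposition 3, use a grid of mesh $h=c\varepsilon^{1/s}/\sqrt d$. The cubes meeting $3\mathbb B$ lie in $4\mathbb B$, so by volume there are at most $C^d\varepsilon^{-d/s}$ of them. Lemma 11 gives $|g|\le\varepsilon\|g\|_{s:4\mathbb B}$ on $\mathbb B$ under $C^d\varepsilon^{-d/s}$ conditions. Apply Hahn–Banach and Lemma 12. ∎

### A.3 Proofs of Proposition 5 and Corollary 7

Take $b,W,L,C_0$ from Lemma 13, with height $\gamma$. Let $Z_1,\dots,Z_N$ be independent and uniform on $\mathbb I$, and suppose

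$$\kappa:=NC_0^d\int_{\mathbb R^d}W=N(2C_0/L)^d\le1/10.$$

Call $n$ *isolated* if $C_0^d\sum_{m\ne n}W(Z_n-Z_m)\le1/4$. By Markov's inequality, this has probability at least $1-4\kappa$.

Given $x$, let $m$ maximize $W(x-Z_m)$ over isolated indices. Since $(1+|u|)(1+|v|)\ge1+|u-v|$, every other isolated $n$ satisfies

$$W(x-Z_n)^2\le W(x-Z_n)W(x-Z_m)\le W(Z_n-Z_m).$$

Thus $\sum_{n\text{ isolated}}|\partial^\beta b(x-Z_n)|\le5/4$ for $|\beta|\le s$. Every function

$$\tfrac12\sum_{n\text{ isolated}}\pm\,b(\cdot-Z_n)\tag{A.5}$$

therefore has norm at most one.

With all signs negative, the expected generalization gap is at least $\frac\gamma2(1-4\kappa-\kappa)\ge\gamma/4$. The choice $\gamma=\min\{1,(cd/s)^{s/2}N^{-s/d}\}$ ensures $\kappa\le1/10$. This proves Proposition 5, and hence the lower bound on $C_{d,s}(\mathbb I)$ for $s<d/2$.

For Corollary 7, take $\gamma=4\varepsilon$ and the largest admissible $N$. Some sample has at least $N/2$ isolated indices; if $N=0$, use a single point. Either way we obtain at least $(cL)^d$ isolated points. Distinct sign patterns in (A.5) differ by at least $3\gamma/4>2\varepsilon$ at one of them. This gives the lower bound.

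For the upper bound, use the increments in the proof of Lemma 12, with $A=C\sqrt{d/s}$ and $\varepsilon/4<2^{-J}\le\varepsilon/2$. Cover the $j$th increment to accuracy $2^{j-J}\varepsilon/4$. The logarithm of the number of choices is at most

$$C\sum_{j\le J}A^d2^{jd/s}(J-j+1)\le(CA)^d\varepsilon^{-d/s}.\qquad∎$$

### A.4 Remaining Lower Bounds in Theorem 1

**The ball, $s<d/2$.** Taking $N=1$, $\mu$ uniform on $\{\pm e_1\}$ and $g=\pm x_1$ shows $C_{d,s}(\mathbb B)\ge1$. We may therefore assume that $t=3s/\sqrt d$ is below a small universal constant.

The unit vectors $u$ with $\|u\|_\infty\le2/\sqrt d$ have normalized spherical measure at least $c^d$, because their cone in $\mathbb B$ contains $[1,2]^d/(2\sqrt d)$. A cap of radius $\rho$ has measure at most $(C\rho)^{d-1}$. Hence these vectors contain a $3\sqrt t$-separated set $U$ with

$$|U|\ge c^dt^{-(d-1)/2}\ge(c\sqrt d/s)^{d/2}.$$

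For $u\in U$, let

$$b_u(x)=\big(1-(1-\langle u,x\rangle)/t\big)_+^{s+1}.$$

Since $(s+1)\|u\|_\infty/t\le1$, we have $\|b_u\|_{s:\mathbb B}\le1$. The support of $b_u$ in $\mathbb B$ lies within $\sqrt{2t}$ of $u$, so the supports are disjoint. Take $\mu$ uniform on $U$ and sum the bumps at unsampled points. This gives

$$\mathcal W_{s:\mathbb B}(\mu,\mu^N)\ge1/2\qquad\text{for }N\le|U|/2.\tag{A.6}$$

The lower bound follows with $N=\lfloor|U|/2\rfloor$.

**Both domains, $s\ge d/2$.** Set $r=d^{-1/2}$ for $K=\mathbb B$, and $r=1/2$ for $K=\mathbb I$. In both cases,

$$\{\pm r\}^d\subset K\subset r\sqrt d\,\mathbb B.\tag{A.7}$$

Let $\mu$ be uniform on $\{\pm r\}^d$, let $N=4^d$, and put $\nu=\mu-\mu^N$. Define

$$G(x)=\int\prod_i(1+x_iz_i/r)\,d\nu(z)=\sum_{S\subset[d]}\xi_S\prod_{i\in S}x_i.$$

We have $\xi_\emptyset=0$, and $\mathbb E\xi_S^2=1/N$ otherwise. Therefore

$$\mathbb E\,\nu G=\sum_Sr^{|S|}\mathbb E\xi_S^2=\frac{(1+r)^d-1}{N}.$$

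Let $H=\|G\|_{\infty:K}$, the supremum of all derivatives of $G$. At most $2^d$ derivatives are nonzero, and each is $H$-Lipschitz in $\ell^1$. So $H$ is at most twice their maximum on a $\frac12$-net of $K$ in $\ell^1$, which has at most $(5d)^d$ points.

Each such value is a centered average of $N$ independent terms. Before centering, these terms are bounded by $2^d$ and have second moment at most $\prod_i(1+x_i^2)\le(1+r^2)^d$. Bernstein's inequality and a union bound give

$$(\mathbb EH^2)^{1/2}\le Cd^2(1+r^2)^{d/2}N^{-1/2}.$$

Now $\nu G\le H\,\mathcal W_{s:K}$, and $\operatorname{Var}\mathcal W_{s:K}\le1/N$ by bounded differences. Cauchy–Schwarz yields

$$\sqrt N\,\mathbb E\,\mathcal W_{s:K}\ge cd^{-2}\Big(\frac{1+r}{\sqrt{1+r^2}}\Big)^d-1.$$

The $d$th power is at least $e^{\sqrt d-1}$ on the ball, and equals $(9/5)^{d/2}$ on the cube. At $s=d/2$, the logarithm in the rate costs a further factor $O(d)$. ∎

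### A.5 Proof of Corollary 4

For small $s$, combine Theorem 1 with (A.6) and Proposition 5. For large $s$, the upper bound on $\mathbb I$ follows by monotonicity in $s$. On $\mathbb B$ it follows from (A.4) at $s=\lceil3\sqrt d\rceil$, where $\varepsilon_0\to0$.

For the remaining lower bounds, take $r$ as in (A.7) and put $D=rd$. Greedy selection and Hoeffding's inequality give $n=\lfloor e^{D/8}/4\rfloor$ sign vectors $\omega$ with pairwise inner products at most $d/2$. On $K$, the functions $b_\omega(x)=e^{\langle\omega,x\rangle-D}$ satisfy $|\partial^\beta b_\omega|=b_\omega\le1$ for every $\beta$.

For distinct $\omega,\omega'$ and $x\in K$, we have $\langle\omega+\omega',x\rangle\le\sqrt3D<7D/4$. So at each point, all but the largest $b_\omega$ sum to at most $1/4$.

Let $\mu$ be uniform on the points $r\omega$, and let $g$ be $4/5$ times the sum of the $b_\omega$ at unsampled points. Then $\|g\|_{\infty:K}\le1$. For $N\le n/2$, we have $\mu g\ge2/5$ and $\mu^Ng\le1/5$. Hence $N_s(K)>n/2$ for every $s$. ∎

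## Appendix B. Helper Lemmas

### B.1 Recovery on Convex Bodies

For $o\in K$, write $K_t=(1-t)K+to$.

**Lemma 8 (Covering).** *Let $K\subset\mathbb B$ be a convex body and $0<t<1$. For some $o\in K$, the set $K_t$ is covered by at most $C^dt^{-d/2}$ sets $z+M/2$, where $M=-M$ is a convex body, $z+M\subset K$, and $M\subset4\sqrt t\,\mathbb B$.*

*Proof.* We use the following theorem of Arya et al. (2024). A convex body $\Omega\subset\mathbb R^n$ with centroid at the origin is covered by at most $C^nt^{-(n-1)/2}$ centrally symmetric convex bodies whose doubles about their centers lie in $(1+t)\Omega$.

Lift $K$ to

$$\hat K=\{(x,a):x\in K,\ |x|^2\le a\le2\}\subset\mathbb R^{d+1},$$

with centroid $\hat o=(o,a_0)$. The theorem covers $(1-t)\hat K+t\hat o$ by at most $C^dt^{-d/2}$ sets $\hat z+\hat M/2$, with $\hat M=-\hat M$ and $\hat z+\hat M\subset\hat K$. Keep those containing a point $\hat y=(1-t)(x,|x|^2)+t\hat o$ with $x\in K$. Their projections cover $K_t$.

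The function $\varphi(x,a)=a-|x|^2$ is concave and nonnegative on $\hat K$, and direct expansion gives $\varphi(\hat y)\le5t$. Since $2\hat y-\hat z\in\hat K$, concavity gives $\varphi(\hat z)\le10t$. For $\hat v=(v,a)\in\hat M$,

$$0\le\varphi(\hat z+\hat v)+\varphi(\hat z-\hat v)=2\varphi(\hat z)-2|v|^2.$$

Thus $|v|\le\sqrt{10t}$. ∎

**Lemma 9 (From averages to values).** *Let $s=2m\le d$ and $0<\sigma\le1$. Let $M=-M\subset4\sigma\sqrt d\,\mathbb B$ be a convex body. There are at most $C^d$ conditions on $u\in C^s(M)$ which imply*

$$\sup_{M/2}|u|\le(s+1)e^{\sigma^2\sqrt d/2}\sup_M|D^su|.$$

*Proof.* Assume $|D^su|\le1$. Define probability measures and their log-Laplace transform by

$$p_\theta(dy)\propto1_M(y)e^{\langle\theta,y\rangle-|y|^2/(2\sigma^2)}dy,\qquad\Lambda(\theta)=\log\int e^{\langle\theta,y\rangle}dp_0\ge0.$$

Caffarelli's theorem states that a probability measure with log-concave density relative to $\mathcal N(0,\sigma^2I)$ is the image of $\mathcal N(0,I)$ under a $\sigma$-Lipschitz map. It applies to each $p_\theta$. In particular, $\operatorname{Var}_{p_\theta}f\le\sigma^2\int|\nabla f|^2dp_\theta$.

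**Step 1 (Choosing the tilt).** Fix $x\in M/2$. Write $H(\theta)=\max_M\langle\theta,\cdot\rangle$, attained at $y^*$. The set $\frac78y^*+\frac18M$ has $p_0$-measure at least $8^{-d}e^{-8d}$, and $\langle\theta,\cdot\rangle\ge\frac34H(\theta)$ on it. Thus

$$\Lambda(\theta)-\langle\theta,x\rangle\ge H(\theta)/4-Cd.$$

The left side therefore has a minimizer $\theta$, with value at most zero. For this $\theta$, the measure $p_\theta$ has mean $x$, and $H(\theta)\le Cd$.

Truncating the series for $e^{\langle\theta,y\rangle}$ at degree $k$ leaves an error of at most $2^{-k}e^{2H(\theta)}$ on $M$. This is at most one for some $k\le Cd$ independent of $x$.

**Step 2 (Controlling averages).** Require $\int q\,\partial^\beta u\,dp_0=0$ for all $|\beta|<s$ and all polynomials $q$ of degree at most $k$. These are at most $4^d2^{k+d}\le C^d$ conditions.

Iterating the variance inequality under $p_0$ gives $\|D^ju\|_{L^2(p_0)}\le1$ for $j\le s$. Subtracting the truncated series then shows $|\int D^ju\,dp_\theta|\le1$ for $j<s$. The variance inequality under $p_\theta$ gives

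$$\|D^ju\|_{L^2(p_\theta)}\le1+\|D^{j+1}u\|_{L^2(p_\theta)}.$$

Hence all these norms are at most $s+1$.

**Step 3 (The martingale).** Let $\Phi$ be the $\sigma$-Lipschitz map for $p_\theta$, and let $B$ be a standard Brownian motion. The martingale $X_\tau=\mathbb E[\Phi(B_1)\mid B_\tau]$ starts at $x$, lies in the interior of $M$ for $\tau<1$, and ends with law $p_\theta$. It satisfies $dX_\tau=\Gamma_\tau dB_\tau$, where $\Gamma_\tau=\mathbb E[\nabla\Phi(B_1)\mid B_\tau]$ has operator norm at most $\sigma$. Hence $|\Gamma_\tau\Gamma_\tau^\top|\le\sigma^2\sqrt d$.

Put $f_j(\tau)=\mathbb E|D^{2j}u(X_\tau)|$. For $j<m$, apply Itô's formula to $D^{2j}u(X)$ on $[\tau,1]$, condition on time $\tau$, and use Cauchy–Schwarz on the second-order term. This gives

$$f_j(\tau)\le(s+1)+\frac{\sigma^2\sqrt d}{2}\int_\tau^1f_{j+1}(v)\,dv.$$

Since $f_m\le1$, iteration yields $|u(x)|=f_0(0)\le(s+1)e^{\sigma^2\sqrt d/2}$. ∎

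**Lemma 10 (Extrapolation).** *Let $K\subset\mathbb B$ be a convex body, $o\in K$, and $0<t=\eta s/\sqrt d\le1/2$. Then*

$$\sup_K|g|\le(4e)^s\Big(\sup_{K_t}|g|+\eta^s[g]_{s:K}\Big).$$

*Proof.* Fix $x\in K$ and interpolate $f(\tau)=g((1-\tau)x+\tau o)$ at the nodes $t(1+j/s)$, $0\le j<s$. The corresponding points lie in $K_t$. The absolute values of the Lagrange coefficients at zero sum to at most

$$\sum_{j=0}^{s-1}\frac{(2s)^{s-1}}{j!(s-1-j)!}\le(4e)^s.$$

The remainder is at most $(2t)^s(2\sqrt d)^s[g]_{s:K}/s!\le(4e\eta)^s[g]_{s:K}$. ∎

**Lemma 11 (Grids).** *Let $2\le s\le d$, let $U$ be a union of grid cubes of side $h$, and put $\eta=h\sqrt{d/s}$. Suppose $\|g\|_{s:U}\le1$ and all derivatives of order below $s$ vanish at the vertices. Let $R$ be one of the cubes. Suppose that for each $x\in R$ and each $i$, the set $U$ contains one of the segments $[x,x\pm\eta e_i/2]$. Then $|g|\le(C\eta)^s$ on $R$.*

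*Proof.* First let $s=2m$; this case does not use the segments. Let $E(k,j)$ be the largest absolute value of a derivative of order $s-2j$ on the $k$-dimensional faces of $R$. Then $E(k,0)\le1$, and $E(0,j)=0$ for $j\ge1$. Linear interpolation in one coordinate gives the recursion of Krieg (2019),

$$E(k,j)\le E(k-1,j)+\tfrac{h^2}8E(k,j-1).$$

By Pascal's identity, $E(d,m)\le\binom{d+m-1}{m}(h^2/8)^m\le(C\eta)^s$.

For odd $s$, the case $m=1$ bounds the derivatives of order $s-2$ by $dh^2/8=s\eta^2/8$ on $U$. By (A.1) with $\rho=\eta/2$, those of order $s-1$ are at most $s\eta$ on $R$. Apply the even case at order $s-1$. ∎

### B.2 Chaining

**Lemma 12.** *Let $2\le s\le d$ and $A\ge1$. Suppose a class $\mathcal G\subset C(K)$ is bounded by one and, for every $0<\varepsilon\le1$, lies within uniform distance $\varepsilon$ of a space of functions of dimension at most $A^d\varepsilon^{-d/s}$. Then*

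$$\mathbb E\sup_{g\in\mathcal G}(\mu-\mu^N)g\le CsA^{\min(s,d/2)}\mathrm{rate}_{d,s}(N).$$

*Proof.* Symmetrize and condition on the sample. Choose approximations $g_j$ to accuracy $2^{-j}$, with $g_0=0$. The increment $g_j-g_{j-1}$ is bounded by $3\cdot2^{-j}$ and lies in a fixed space of dimension at most $2A^d2^{jd/s}$.

Functions bounded by $a$ in an $n$-dimensional space have Rademacher average at most $a\sqrt{n/N}$. The expectation is therefore at most

$$2^{1-J}+C\sqrt{A^d/N}\sum_{j=1}^J2^{j(d/(2s)-1)}.$$

If $s\ne d/2$, then $|d/(2s)-1|\ge1/(2s)$, so the sum is at most $4s$ times its largest term. For $s>d/2$, let $J\to\infty$. For $s=d/2$, take $J=\lceil\log_2N\rceil$. For $s<d/2$, take the largest $J$ with $A^d2^{Jd/s}\le N$, or use the trivial bound $2$ if $N<A^d$. ∎

### B.3 A Multiscale Bump

**Lemma 13.** *Let $2\le s\le d$ and $0<\gamma\le1$. There are $L\ge\frac1{16}\sqrt{d/s}\,\gamma^{-1/s}$ and a smooth function $b$ on $\mathbb R^d$ such that, with $W(x)=\prod_i(1+L|x_i|)^{-2}$ and a universal $C_0$,*

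$$b(0)=\gamma,\qquad0\le b\le\gamma C_0^dW^2,\qquad|\partial^\beta b|\le\min\{1,C_0^dW^2\}\quad(|\beta|\le s).$$

*Proof.* We multiply soft tests of whether $x$ is near zero, one for each dyadic scale. Finer tests have larger derivatives, but they rarely reject a point accepted at the preceding scale.

**Step 1 (Construction).** Let $a(y)=(\sin y/y)^4$ and $p=1-a$. The function $a$ is the characteristic function of a symmetric law on $[-4,4]$. Since $1-\cos2v\le4(1-\cos v)$, we have $p(2y)\le4p(y)$.

Let $S_k(x)$ be a sum of independent Bernoulli variables with parameters $p(2^kx_i)$, $1\le i\le d$. Then $\mathbb ES_k\le4\mathbb ES_{k-1}$. Define

$$T=120s,\qquad t_k=T(1-2^{-k/2}),\qquad\chi_k(x)=\mathbb P\big(S_k(x)\le4^kt_k\big),\qquad g_k=\chi_0\cdots\chi_k.$$

We have $\chi_0(x)=\prod_ia(x_i)$ and $g_k(0)=1$. Each $\chi_k$ is multi-affine in the quantities $a(2^kx_i)$. Hence $g_k$ has Fourier support in $[-8\cdot2^k,8\cdot2^k]^d$.

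**Step 2 (Derivatives).** For $0<u\le1/10$, Markov's inequality gives

$$\chi_{k-1}\le(1-4u)^{-4^{k-1}t_{k-1}}e^{-4u\mathbb ES_{k-1}},\qquad1-\chi_k\le(1+u)^{-4^kt_k}e^{u\mathbb ES_k}.$$

The two exponential factors have product at most one. Using $-\log(1-4u)\le4u+16u^2$ and $\log(1+u)\ge u-u^2$, we obtain

$$0\le g_{k-1}-g_k\le\chi_{k-1}(1-\chi_k)\le\exp\!\big(4^k[-u(t_k-t_{k-1})+5u^2T]\big).$$

Choose $u=(t_k-t_{k-1})/(10T)$. Since $(\sqrt2-1)^2>1/6$, the right side is at most $e^{-2^ks}$. Bernstein's inequality for band-limited functions gives, for all $J$ and $1\le|\beta|\le s$,

$$|\partial^\beta g_J|\le4^{|\beta|}+8^{|\beta|}\sum_{k\ge1}(2^ke^{-2^k})^s\le8^{|\beta|}.\tag{B.1}$$

**Step 3 (Decay).** Choose $\lambda=2^J$ with $\lambda\le\sqrt{d/s}<2\lambda$. Then $\sum_{k\le J}4^kt_k\le160d$. Markov's inequality also gives

$$\chi_k(x)\le32^{4^kt_k}\prod_i\big(a(2^kx_i)+p(2^kx_i)/32\big).$$

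Each factor in the product is at most one, and is at most $1/16$ when $2^k|x_i|\ge3$. Multiply over $1\le k\le J$, and use $a(y)\le\min(1,y^{-4})$ in $\chi_0$. This yields

$$g_J(x)\le C^d\prod_i(1+\lambda|x_i|)^{-4}.\tag{B.2}$$

Fix $\psi$ whose Fourier transform is smooth, compactly supported, and equal to one on $[-8,8]$. Integration by parts gives $\int|\psi^{(j)}(y)|(1+|y|)^4dy\le C^{j+1}$. The function $g_J$ equals its convolution with $\prod_i\lambda\psi(\lambda x_i)$, so (B.2) implies

$$|\partial^\beta g_J(x)|\le C^d(C\lambda)^{|\beta|}\prod_i(1+\lambda|x_i|)^{-4}.$$

For $|\beta|\le s$, we have $(C\lambda)^{|\beta|}\le C^s(d/s)^{s/2}\le(Ce)^d$. Together with (B.1) and (B.2), this proves the lemma for $b(x)=\gamma g_J(\gamma^{-1/s}x/8)$ and $L=\lambda\gamma^{-1/s}/8$. ∎
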